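\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{The exact price of unknown noise in variable selection\\ and multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of the \emph{active} coordinates of a sparse vector observed in noise of unknown location, scale and shape. The benchmark is the Hamming risk $R_*$ of the oracle that knows the noise density and the empirical distribution of the signal. We construct a selector with risk at most $(1+\sqrt2+\delta)R_*+C$. This holds in every dimension, for every symmetric log-concave noise density, and for every signal whose proportion of active coordinates is below a constant depending on $\delta$. No strong signal condition is imposed, and the noise may be weakly dependent. We prove that no selector can improve on the constant $1+\sqrt2$. The same constant is sharp for the multiple testing risk FDR+NDR and for confidence bounds on the sparsity. Log-concavity is a critical point: over symmetric $\kappa$-concave noise, the price of not knowing the noise is $1$ for $\kappa>0$, $1+\sqrt2$ for $\kappa=0$, and infinite for $\kappa<0$. The main tool is a finite-sample \emph{confidence envelope} for the number of false positives, valid under every log-concave null distribution.
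\end{abstract}

\section{Introduction}

A variable selection procedure decides which of many noisy measurements carry a signal. When signals are rare, this decision is made far in the tail of the noise distribution. In applications such as genomics and imaging, the noise is the outcome of a long chain of pre-processing steps, and its tail is seldom known.

One may try to learn the noise from the data at hand. The bulk of the distribution is easy to learn, but the relevant part of the tail is exactly where noise and signal are mixed. In this paper we determine how much is lost because of this.

\subsection{The model and the context}
We observe
\begin{equation}\label{model}
X_i=\theta_i+\xi_i,\qquad i\in[n]=\{1,\dots,n\},
\end{equation}
and want to recover the \emph{active set} $S=\{i:\theta_i\ne0\}$, of unknown size $s=|S|$. The active $\theta_i$ have arbitrary signs and magnitudes. The $\xi_i$ share an unknown density $f$, about which we have only qualitative information.

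For $\kappa\in\mathbb R$, let $\cF_\kappa$ be the class of symmetric \emph{$\kappa$-concave} densities. Such a density is symmetric about some point, is positive on an open interval and zero elsewhere, and $f^\kappa/\kappa$ (read $\log f$ if $\kappa=0$) is concave on that interval. The classes grow as $\kappa$ decreases. For $\kappa>0$ the densities have bounded support. The log-concave class $\cF_0$ contains the normal, logistic, Laplace and uniform laws, and is closed under convolution and symmetric truncation. Polynomial tails appear for $\kappa<0$.

The $\xi_i$ need not be independent. We assume throughout that, for a known $D\ge1$, every count $Z=\sum_i1\{\xi_i\in B_i\}$, with $B_i$ (possibly empty) intervals, satisfies
\begin{equation}\label{A}\tag{A}
\log\E e^{uZ/D}\le (e^u-1)\E Z/D,\qquad u\in\mathbb R.
\end{equation}
For independent noise this holds with $D=1$. Other examples are given in Remark \ref{rem_dep}.

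\subsection{Known and unknown noise in the literature}
For a known noise distribution the theory is very precise. The minimax Hamming risk in the normal model is found in \cite{BNST}. Sharp boundaries for multiple testing and classification are found in \cite{ACR}, and the asymptotic Bayes optimality of FDR thresholding is established in \cite{BCFG,NR}.

Efron \cite{Efron} advocated estimating the null distribution from the data. The theory of this approach in \cite{RV,KG} concerns a null of known shape, with unknown location or scale. Under an unknown symmetric null, the left tail can be used to calibrate the right one \cite{BC,AC,XFISW}. For one-sided signals and generalized Gaussian tails, this attains the boundary for vanishing risk to first order \cite{AC}. Reconstruction of the null tail is studied in \cite{KKP}. The largest log-concave component of a mixture is estimated consistently in \cite{AJ}. For the different problem of estimating a location parameter, instance-optimal rates over $\cF_0$ are obtained in \cite{WG}.

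Our starting point is the paper of Belitser and Nurushev \cite{BN}, which treats variable selection, multiple testing and uncertainty quantification without specifying the noise law. Their procedure uses the noise level and a constant that must be large relative to the constants in their noise condition. Their upper and lower bounds involve powers of $n/s$ with different exponents. They remark that matching the bounds would require specifying, or severely restricting, the error distribution. We show that a shape constraint is enough, and that the bounds can then be matched for each signal and each noise law, with the best possible constant. The noise conditions of the two papers are not nested: theirs allows unequal marginals, ours allows exponential tails.

\subsection{The oracle risk and the price of unknown noise}
The \emph{Hamming risk} of a selector $\check I=\check I(X)\subseteq[n]$ is $R_H(\check I)=\E|\check I\sd S|$, where $\sd$ is the symmetric difference. Following Robbins \cite{Robbins}, we compare it with the risk of the best rule of the form $\{i:X_i\in B\}$, where $B\subseteq\mathbb R$ may depend on $\theta$ and $f$:
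\[
R_*=R_*(\theta,f)=\int\min\Big\{(n-s)f(x),\ \sum_{i\in S}f(x-\theta_i)\Big\}\,dx .
\]
This is also the Bayes risk, among all selectors, when $f$ is known and the coordinates of the signal are drawn independently from the empirical distribution of $\theta$. Weak signals make $R_*$ large, so a comparison with $R_*$ requires no strong signal condition. Note that $R_*\le s$.

The \emph{price} $\Pi(\cF)$ of a class $\cF$ of densities is the infimum of all $C_1$ for which there are $\eta>0$, $C_2<\infty$ and selectors $\check I_n$ such that, for independent noise,
\begin{equation}\label{price}
R_H(\check I_n)\le C_1R_*(\theta,f)+C_2\quad\text{for all $n$, all $f\in\cF$ and all $\theta$ with }s\le\eta n .
\end{equation}
It is not evident that this can be finite for a nonparametric class. A signal with $\sqrt n$ active coordinates may have $R_*=1$, and then all but a bounded number of them must be found.

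\subsection{The scope}
Our main result is
\begin{equation}\label{main}
\Pi(\cF_\kappa)=\begin{cases}1,&\kappa>0,\\ 1+\sqrt2,&\kappa=0,\\ \infty,&\kappa<0.\end{cases}
\end{equation}
The upper bounds are non-asymptotic, contain no logarithmic terms, and hold under \eqref{A}. The constant $1+\sqrt2$ is also sharp for FDR+NDR, in the regime where this risk is small, and for lower confidence bounds on $s$.

The procedures come from a result on uncertainty quantification. We bound the number of false positives, simultaneously for all thresholds, under any log-concave null, symmetric or not. This gives a lower confidence bound for the number of active coordinates in each tail. The optimal selector takes that many extreme observations.

\subsection{Organization of the paper}
Section \ref{sec_prelim} contains the notation and the procedures. The upper bounds are stated in Section \ref{sec_main}. Lower bounds and the phase transition \eqref{main} are the subject of Section \ref{sec_disc}. The theorems are proved in Section \ref{sec_proofs}.

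\section{Preliminaries}\label{sec_prelim}

\subsection{Notation}
With the convention $0/0=0$, let $\mathrm{FDP}(I)=|I\setminus S|/|I|$ and $\mathrm{NDP}(I)=|S\setminus I|/s$. Their expectations are FDR and NDR, and the \emph{multiple testing risk} is $\mathrm{MTR}=\mathrm{FDR}+\mathrm{NDR}$.

Let $f$ be log-concave, with distribution function $F$. Our selectors are invariant under shifts of the data, so in their analysis we take the median of $f$ to be $0$. Both $F$ and $1-F$ are log-concave. The function $J(p)=f(F^{-1}(1-p))$ is concave on $(0,1)$, since its derivative is $-f'/f$ at $F^{-1}(1-p)$; see \cite{Bobkov}. Hence the hazard rate $H(p)=J(p)/p$ is non-increasing in $p$, and $J(p)/(1-p)$ is non-decreasing.

Put $n_0=n-s$, $\varepsilon=s/n_0$, and introduce the intensities
\[
\lambda_0=n_0f,\qquad \lambda_\pm=\sum_{i:\,\pm\theta_i>0}f(\cdot-\theta_i),\qquad \lambda_1=\lambda_++\lambda_-,\qquad\lambda=\lambda_0+\lambda_1 .
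\]
The corresponding measures are $\Lambda_0,\Lambda_\pm,\Lambda_1,\Lambda$. By log-concavity, $\lambda_+/\lambda_0$ is non-decreasing on $\{f>0\}$. Let $N(B)=|\{i:X_i\in B\}|$, so that $\E N(B)=\Lambda(B)$. For $I_t=\{i:X_i>t\}$ define
\begin{align*}
V(t)&=|I_t\setminus S|,& v(t)&=\E V(t)=\Lambda_0(t,\infty),\\
M(t)&=|\{i\in S:0<X_i\le t\}|,& m(t)&=\E M(t)=\Lambda_1(0,t].
\end{align*}
Thus $V(t)$ counts the false positives of the threshold $t$, and $M(t)$ counts its false negatives on the positive half-line.

\begin{remark}\label{rem_dep}
Condition \eqref{A} follows from the inequality $\E\prod_ig_i(\xi_i)\le\prod_i(\E g_i(\xi_i)^D)^{1/D}$ for $g_i\ge0$. By H\"older's inequality, this holds for $(D-1)$-dependent sequences. By \cite[Theorem 1]{CDP}, it holds for coordinatewise transforms of a Gaussian vector whose correlation matrix has all eigenvalues at most $D$. This covers stationary Gaussian AR(1) noise.
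\end{remark}

\subsection{Extrapolating the null tail}
For $x,y\ge0$ and $\rho>1$ let
\begin{equation}\label{phi}
\varphi(x,y,\rho)=\sup\Big\{u>0:\ 1+\frac{y}{2u}\le\Big(1+\frac xu\Big)^\rho\Big\},\qquad \sup\varnothing=0 .
\end{equation}
By convexity, $u((1+x/u)^\rho-1)$ is non-increasing in $u$, with limit $\rho x$. So the inequality in \eqref{phi} holds on an initial segment of values of $u$, and $\varphi<\infty$ if and only if $y>2\rho x$. The function $\varphi$ is non-decreasing in $x$ and $\rho$, and non-increasing in $y$. For $a<b<c$ write $\rho_{abc}=(c-a)/(c-b)$.

The next lemma says that a decrease of the observable intensity $\lambda$ bounds the unobservable null tail, whatever the signal is.

\begin{lemma}\label{lem_extra}
Let $f$ be log-concave, $s\le n/4$ and $0\le a<b<c$. Then
\[
v(c)\le\varphi\big(\Lambda(b,c],\Lambda(a,c],\rho_{abc}\big).
\]
If the right-hand side is finite, then also $v(c)\le\frac56v(a)$.
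\end{lemma}

\begin{proof}
Assume $u=v(c)>0$. Let $\rho=\rho_{abc}$, $x=\Lambda(b,c]$, $y=\Lambda(a,c]$. Let $x_0,y_0$ and $x_+,y_+$ be the masses of the same intervals under $\Lambda_0$ and $\Lambda_+$. Since $J(p)/(1-p)$ is non-decreasing, $f(t')\le2f(t)$ for $0\le t\le t'$. Hence $\lambda_-\le2\varepsilon\lambda_0\le\frac23\lambda_0$ on $[0,\infty)$. Since $\lambda_+/\lambda_0$ is non-decreasing, $y_+/y_0\le x_+/x_0$. Therefore $y/y_0\le\frac53+x_+/x_0\le\frac53x/x_0$, that is,
\[
y_0\ge\tfrac35\pi y,\qquad\text{where }\pi=x_0/x\in(0,1].
\]
Log-concavity of $v$ gives $1+y_0/u\le(1+x_0/u)^\rho$. So $y/(2u)\le((1+\pi x/u)^\rho-1)/\pi$. The last expression is non-decreasing in $\pi$, and replacing $\pi$ by $1$ proves the first claim.

If $y>2\rho x$, then $y_0>\frac65\rho x_0$. The average of $\lambda_0$ over $(a,b]$ then exceeds $\frac65$ times its average over $(b,c]$. Choose $t\in(a,b]$ and $t'\in(b,c]$ with $f(t')\le\frac56f(t)$. As the hazard rate is non-decreasing in $t$, we get $v(c)\le v(t')\le\frac56v(t)\le\frac56v(a)$.
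\end{proof}

\subsection{The envelope and the selectors}
Fix $\alpha\in(0,1)$. For $k\ge1$ put
\[
\ell_k=\alpha k/4,\qquad w_k=k+\lceil100D/\alpha\rceil,\qquad z_k=4\sqrt{D\log w_k},\qquad Q_k=\big\lfloor(\sqrt{\ell_{k+1}}+z_k)^2\big\rfloor,
\]
and let $Q_0=0$, $k_n=\lceil4n/\alpha\rceil$. For a non-empty interval $B$ let $N_k^\pm(B)=(\sqrt{N(B)}\pm z_k)_+^2$, and let $N_k^\pm(\varnothing)=0$. Call a triple $a<b<c$ \emph{admissible} for $(t,k)$ if
\[
a\le t\le c,\qquad N_k^+(a,c]\le w_k^2,\qquad N_k^+(a,\infty)<3n/8 .
\]
Taking the infimum over admissible triples, with $\inf\varnothing=\infty$, define
\begin{equation}\label{U}
U_k(t)=\inf\Big\{N_k^+(t,c]+\varphi\big(N_k^+(b,c],N_k^-(a,c],\rho_{abc}\big)\Big\}.
\end{equation}
We regard $\ell_k$ as a plausible value of $v(t)$ if $U_k(t)\ge\ell_k$. With $\max\varnothing=0$, the \emph{envelope} $\hat V$ is given by
\[
\hat k(t)=\max\{k\in[k_n]:U_k(t)\ge\ell_k\},\qquad \hat V(t)=\min\{Q_{\hat k(t)},|I_t|\}.
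\]
The margin $z_k$ depends on the value being tested and not on $n$. This is why no $\log n$ appears in the results.

Let $\mathcal T=\{t:|I_t|\le n/3\}$ and
\[
\hat s_+=\max_{t\in\mathcal T}\big(|I_t|-\hat V(t)\big).
\]
Let $\hat I_+$ consist of the indices of the $\hat s_+$ largest observations, with ties broken by index. The same construction applied to $-X$ gives $\hat V_-$, $\hat s_-$ and $\hat I_-$. Our main \emph{selector} is
\[
\hat I=\hat I_+\cup\hat I_- .
\]
We also use a second selector $\tilde I=\tilde I_+\cup\tilde I_-$. Here $\tilde I_+$ is the smallest set $I_t$ such that $t$ minimizes $2\hat V(t)-|I_t|$ over $\mathcal T$, and $\tilde I_-$ is obtained from $-X$. Both selectors depend only on $X$, $\alpha$ and $D$.

\begin{remark}
For a known null, confidence envelopes go back to \cite{GW}. Lower bounds of the form $\hat s_+$ are due to \cite{MR}, and they are used to cut a ranked list in \cite{Jeng}. Multiscale inference on the shape of a density is developed in \cite{DW}. The selector $\tilde I$ is a form of risk hull minimization \cite{CG}, as is the procedure of \cite{BN}, but here the hull is learned from the data.
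\end{remark}

\begin{remark}
The counts in \eqref{U} are piecewise constant and $\varphi$ is monotone in $\rho$. So, to compute the selectors, it suffices to place $a,b,c,t$ at observations or at their one-sided limits, and there are polynomially many cases. The numerical constants are chosen for the proofs and are not tuned for practice.
\end{remark}

\section{Main results}\label{sec_main}

\subsection{Quantifying uncertainty under an unknown null}
\begin{theorem}\label{th_env}
Let $f$ be any log-concave density and $s\le n/4$. Then $\Delta=\sup_t(V(t)-\hat V(t))_+$ satisfies $\E\Delta\le\alpha/2$.
\end{theorem}

The variable $\Delta$ is integer-valued, and the upper and lower thirds of the sample are disjoint. Applying the theorem to $X$ and $-X$ therefore gives the following.

\begin{corollary}\label{cor_env}
Under the conditions of Theorem \ref{th_env}, with probability at least $1-\alpha$ we have $|\hat I|\le s$, and all sets $I=\{i:X_i>t\text{ or }-X_i>t'\}$ satisfy
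\[
|I\setminus S|\le\hat V(t)+\hat V_-(t').
\]
In particular, any data-dependent choice of $t,t'$ with $\hat V(t)+\hat V_-(t')\le q|I|$ has $\PP(\mathrm{FDP}>q)\le\alpha$ and $\mathrm{FDR}\le q+\alpha$.
\end{corollary}

\subsection{Oracle inequalities for variable selection and multiple testing}
\begin{theorem}\label{th_up}
For every $\delta>0$ there are $\eta=\eta(\delta)>0$ and $C=C(\delta,\alpha,D)$ such that, for all $n$, all $f\in\cF_0$ and all $\theta$ with $s\le\eta n$,
\[
\E\Big(|\hat I\sd S|-(1+\sqrt2+\delta)R_*\Big)_+\le C .
\]
\end{theorem}

\begin{corollary}\label{cor_up}
In the setting of Theorem \ref{th_up}, with possibly different $\eta$ and $C$, put $\bar R=(1+\sqrt2+\delta)R_*+C$. Then
\begin{itemize}
\item[(i)] $R_H(\hat I)\le\bar R$;
\item[(ii)] $\mathrm{MTR}(\hat I)\le\bar R/s$, provided $s\ge1$ and $R_*\le\eta s$;
\item[(iii)] $\PP\big(s-\bar R\le|\hat I|\le s\big)\ge1-2\alpha$.
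\end{itemize}
\end{corollary}

\begin{remark}
Let $s\to\infty$ and $s/n\to0$. Then $\hat I$ achieves almost full recovery, $R_H(\hat I)=o(s)$, whenever the oracle does, even if $f$ changes with $n$.

As an example, take normal noise with variance $\sigma^2$ and $\theta_i^2\ge2A\sigma^2\log(n/s)$ on $S$, where $A>1$. Thresholding $|X_i|$ at $\sigma(A+1)\sqrt{\log(n/s)/(2A)}$ shows that $R_*\le2s(s/n)^{(A-1)^2/(4A)}$. This is the optimal exponent \cite{BNST}. Up to the additive constant, $\hat I$ attains it without knowing $s$, $A$, $\sigma$, or that the noise is normal.
\end{remark}

\begin{remark}
Here is an informal account of the constant. Let $b$ be the oracle threshold, and measure distance in units of the reciprocal null hazard rate. For $c=b+\log y$, symmetry gives $m(c)\le y\,m(b)$, and the envelope at $c$ is at most about $\Lambda(b,c]/(y-1)$. So $\hat s_+$ falls short by at most $v(b)/(y-1)+(y+1)m(b)$. The two coefficients agree at $y=\sqrt2$, where both equal $1+\sqrt2$.
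\end{remark}

\subsection{Classes of noise that cost nothing}
\begin{theorem}\label{th_free}
Let $\cF$ be one of the following:
\begin{itemize}
\item[(a)] the class $\cF_\kappa$ for some $\kappa>0$;
\item[(b)] the location-scale family of a density in $\cF_0$ whose hazard rate $H(p)$ is slowly varying as $p\to0$.
\end{itemize}
For every $\delta>0$ there are $\eta>0$ and $C$, depending only on $\cF,\delta,\alpha,D$, such that $\E(|\tilde I\sd S|-(1+\delta)R_*)_+\le C$ for all $n$, all $f\in\cF$ and all $\theta$ with $s\le\eta n$.
\end{theorem}

Case (b) includes the normal, logistic and Laplace families, and $\tilde I$ is not told the family. By the next section, the bound cannot be uniform over $\cF_0$. We do not claim that a single selector satisfies both Theorems \ref{th_up} and \ref{th_free}.

\section{Discussion: optimality, phase transition}\label{sec_disc}

\subsection{Lower bounds}
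All three parts of Corollary \ref{cor_up} are sharp, even if much larger remainders are allowed.

\begin{theorem}\label{th_low}
Let the noise be independent, $\eta\in(0,1)$, $0<C_1<1+\sqrt2$ and $e_n\downarrow0$. No sequence of selectors $\check I$ or statistics $\check s$ satisfies any one of
\[
R_H(\check I)\le C_1R_*+ne_n,\qquad \mathrm{MTR}(\check I)\le\frac{C_1R_*}s+e_n,\qquad \PP(s-C_1R_*-ne_n\le\check s\le s)\ge\frac23
\]
for all large $n$, all $f\in\cF_0$ and all $\theta$ with $1\le s\le\eta n$ and $R_*\le\eta s$.
\end{theorem}

The reason is that Laplace noise is exactly the sum of a sparse lattice-valued signal and an independent, bounded, log-concave noise. An oracle that knows this decomposition makes about $\sqrt2-1$ errors per hidden signal. A selector that is reliable under Laplace noise must miss almost all of these signals. Confounding of two null distributions is also the source of the lower bounds in \cite{RV}.

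\subsection{Phase transition}
\begin{theorem}\label{th_phase}
The price $\Pi(\cF_\kappa)$ is given by \eqref{main}. The price of the class of all log-concave densities, without symmetry, is infinite.
\end{theorem}

So neither shape assumption in Theorem \ref{th_up} can be dropped. Admitting polynomial tails of any order, however high, rules out every inequality of the form \eqref{price}.

\begin{remark}
The factor $1+\sqrt2$ is due to the unknown noise and not to the unknown signal. If $f\in\cF_0$ is known, replace $\hat k(t)$ by $\lfloor4n(1-F(t))/\alpha\rfloor$. The bound on $\E\Delta$ persists, and \eqref{hull} below, with $c=t_1$, gives the constant $1+\delta$.
\end{remark}

\section{Proofs of the theorems}\label{sec_proofs}

For every count $Z$ as in \eqref{A} and every $z>0$,
\begin{equation}\label{conc}
\PP\big(|\sqrt Z-\sqrt{\E Z}|>z\big)\le2e^{-z^2/D},\qquad \operatorname{Var}Z\le D\E Z .
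\end{equation}
The first bound is Chernoff's inequality combined with $y\log(y/x)-y+x\ge(\sqrt y-\sqrt x)^2$. The second follows by expanding \eqref{A} at $u=0$.

\begin{proof}[Proof of Theorem \ref{th_env}]
Define $U_k^\circ(t)$ as in \eqref{U}, with $\Lambda$ in place of $N_k^\pm$, and with the infimum over $0\le a<b<c$ such that $a\le t\le c$ and $\Lambda(a,c]\le w_k^2$. Since $v(t)\le\Lambda(t,c]+v(c)$, Lemma \ref{lem_extra} gives $U^\circ_k(t)\ge v(t)$. For $k\in[k_n]$, let $T_k$ be the set of $t$ with $v(t)\ge\ell_1$ for which $k$ is the largest index in $[k_n]$ satisfying $U_k^\circ(t)\ge\ell_k$. These deterministic sets partition $\{v\ge\ell_1\}$, and $v<\ell_{k+1}$ on $T_k$.

\emph{Step 1: the set $T_k$ is small.} Let $t_1<\dots<t_j$ be a longest sequence in $T_k$ with $\Lambda(t_i,t_{i+1}]>w_{k+1}^2$ for all $i$. If $k=k_n$, then $j\le1$. Let $k<k_n$. Then $U^\circ_{k+1}(t_i)<\infty$, so by Lemma \ref{lem_extra} each $t_i$ lies in an interval $[a,c]$ of mass at most $w_{k+1}^2$ with $v(c)\le\frac56v(a)$. Hence $v(t_{i+1})\le\frac56v(t_{i-1})$ for $1<i<j$. As $\ell_1\le v(t_i)<\ell_{k+1}$, we obtain
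\[
j\le2+11\log(k+1)\le w_k .
\]
Measure the distance between two points by the $\Lambda$-mass between them. Every $t\in T_k$ is within distance $w_{k+1}^2$ of some $t_i$. Let $B_i$ be the interval of points within distance $2w_{k+1}^2$ of $t_i$.

\emph{Step 2: a good event.} Let $E_k$ be the event on which
\begin{itemize}
\item $N_k^-(B)\le\Lambda(B)\le N_k^+(B)$ for all subintervals $B$ of all $B_i$;
\item $\sqrt{V(0)}+z_k\ge\sqrt{n_0/2}$;
\item $V(t)\le Q_k$ for all $t$ with $v(t)<\ell_{k+1}$.
\end{itemize}
Cut each $B_i$ into at most $4w_{k+1}^2$ cells of mass at most one. In total there are at most $17w_k^5$ unions of consecutive cells. Apply \eqref{conc} to each, with $z=3\sqrt{D\log w_k}\le z_k-\sqrt2$. Any subinterval lies between two such unions (the smaller possibly empty) whose masses differ from its own by at most $2$. So the first property fails with probability at most $34w_k^{-4}$. The other two properties each concern a single count. Altogether, $\PP(E_k^c)\le35w_k^{-4}$.

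\emph{Step 3: coverage on $T_k$.} Suppose that $E_k$ holds, $t\in T_k$, and $(a,b,c)$ is admissible for $(t,k)$. Since $n_0/2\ge3n/8$, we have $a>0$. Take $t_i$ within distance $w_{k+1}^2$ of $t$. If $(a,c]\not\subseteq B_i$, then
\[
w_{k+1}^2\le\Lambda\big((a,c]\cap B_i\big)\le N_k^+(a,c]\le w_k^2,
\]
which is impossible. So $(a,c]\subseteq B_i$ and $\Lambda(a,c]\le w_k^2$. Monotonicity of $\varphi$ now gives $U_k(t)\ge U_k^\circ(t)\ge\ell_k$. Thus $\hat k(t)\ge k$ and $\hat V(t)\ge V(t)$.

\emph{Step 4: the overshoot.} Suppose $t\in T_k$ and $E_k$ fails. Let $k'\ge k$ be the largest index in $[k_n]$ for which $E_{k'}$ fails. Then $V(t)\le Q_{k'+1}$, because either $E_{k'+1}$ holds or $Q_{k'+1}\ge n$. Consequently
\[
\Delta\le\sup_{t:\,v(t)<\ell_1}V(t)+\sum_{k\le k_n}Q_{k+1}1_{E_k^c}.
\]
The first term has mean at most $\ell_1=\alpha/4$. Since $w_k\ge100D$, we have $Q_{k+1}\le w_k/2+32D\log w_{k+1}\le w_k^{3/2}/4$. So the sum has mean at most $9\sum_kw_k^{-5/2}\le6(100D/\alpha)^{-3/2}\le\alpha/4$.
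\end{proof}

The proofs of Theorems \ref{th_up} and \ref{th_free} use three lemmas. The first says that, for symmetric noise, false negatives accumulate essentially no faster than false positives disappear.

\begin{lemma}\label{lem_growth}
Let $f\in\cF_0$, $p\in(0,1/4]$ and $v(a)=n_0p$. For $a\le t\le t'$,
\[
v(t')\le v(t)e^{-H(p)(t'-t)},\qquad m(t')+sp\le(m(t)+sp)\exp\Big\{\frac{H(p)(t'-t)}{1-2p}\Big\}.
\]
\end{lemma}

\begin{proof}
The first claim is the monotonicity of the hazard rate. For the second, we show that for $x\ge a$ and $i\in S$,
\begin{equation}\label{one}
f(x-\theta_i)\le H(p)\Big(p+\frac{P_i}{1-2p}\Big),\qquad P_i=\PP(0<X_i\le x).
\end{equation}
If $\theta_i<0$, then $f(x-\theta_i)\le f(a)=pH(p)$. Let $\theta_i>0$ and $q=\min\{F(x-\theta_i),1/2\}$. Since $J$ is concave and symmetric about $1/2$, we have $f(x-\theta_i)\le H(p)\max\{p,q\}$. It remains to check that $P_i\ge(1-2p)q$.

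If $\theta_i\ge x$, log-concavity of $F$ gives $F(-\theta_i)\le F(x-\theta_i)F(-x)/F(0)\le2pq$, so $P_i\ge q-2pq$. If $\theta_i<x$, the interval $(-\theta_i,x-\theta_i]$ has length $x$ and contains $0$. By symmetry and unimodality, $P_i\ge F(x)-F(0)\ge1/2-p$.

Summing \eqref{one} over $S$ gives $m'\le H(p)(m+sp)/(1-2p)$ on $[a,\infty)$, and the claim follows by integration.
\end{proof}

\begin{lemma}\label{lem_triple}
For every $\delta\in(0,1/2]$ there are $K\ge4$ and $\eta\in(0,1/4]$ with the following property. Let $f\in\cF_0$, $s\le\eta n$, $0<r\le\eta n$ and $\delta r\le v(b)\le r$. Then there are $a\in(0,b)$ and $c>b$ such that $v(a)=Kr$, $m(c)\le\sqrt2\,m(b)+\delta r$, and
\[
\varphi(x,y,\rho_{abc})\le(1+\sqrt2+\delta)x\qquad\text{whenever }x\le3r,\ y\ge Kr/2 .
\]
\end{lemma}

\begin{proof}
Let $g=1/(1+\sqrt2+\delta)$ and $\rho_K=2+\log(K/\delta)/\log\sqrt2$. As $1+g<\sqrt2$, we have $(1+g)^{\rho_K}=o(K)$ as $K\to\infty$. Fix $K\ge4$ with $(1+g)^{\rho_K}<Kg/12$.

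Put $p=Kr/n_0$, define $a$ by $v(a)=Kr$, and let $c=b+(1-2p)\log\sqrt2/H(p)$. For small $\eta$ we have $p\le1/4$ and $sp\le\delta r$. Lemma \ref{lem_growth} gives the bound on $m(c)$, and also $b-a\le\log(K/\delta)/H(p)$. So, for small $\eta$,
\[
\rho_{abc}\le1+\frac{\log(K/\delta)}{(1-2p)\log\sqrt2}\le\rho_K .
\]
For $0<x\le3r$ and $y\ge Kr/2$, the inequality in \eqref{phi} fails at $u=x/g$, since its left side exceeds $Kg/12$. For $x=0$ we have $\varphi=0$.
\end{proof}

\begin{lemma}\label{lem_transfer}
There is an absolute $\eta_0>0$ such that, for all $\delta\in(0,1)$ and $K\ge1$, the following holds with some $r_0=r_0(\delta,K,\alpha,D)$. Let $f\in\cF_0$, $s\le\eta_0n$, $r\ge r_0$, and let $0<a<b<c$ satisfy $v(a)+m(c)\le Kr\le n/10$. Then
\[
\E\big(\hat V(c)-\psi-2\delta r\big)_+\le1,\qquad\psi=\varphi\big(\Lambda(b,c]+\delta r,\,(\Lambda(a,c]-\delta r)_+,\,\rho_{abc}\big).
\]
\end{lemma}

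\begin{proof}
We start with an observation. Fix positive constants $\delta',K',L'$. Let $0<a'<b'<c'$ satisfy $c\in[b',c']$ and $v(a')+m(c')\le K'r'\le n/10$. Then there is $\gamma>0$ such that, for large $r'$ and outside an event of probability $8e^{-\gamma r'}$, the following holds for all $k$ with $\delta'r'\le\ell_k\le L'r'$. The triple is admissible for $(c,k)$, and
\[
|N_k^\pm(B)-\Lambda(B)|\le\delta'r'\qquad\text{for }B=(c,c'],\ (b',c'],\ (a',c'].
\]
To see this, apply \eqref{conc} to these intervals and to $(a',\infty)$, with $z$ a small multiple of $\sqrt{r'}$. Then use $\Lambda(B)\le K'r'$, $\Lambda(a',\infty)\le0.35n$, $z_k^2=O(\log r')$ and $w_k^2\ge(\delta'r')^2$. The constants involved depend only on $\delta',K',L',\alpha,D$.

Let $K_0,\eta_0$ be the constants of Lemma \ref{lem_triple} for $\delta=1/2$, and let $L=\max\{4/\eta_0,20(2K_0+3)\}$. We distinguish three ranges for $\hat k(c)$.

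\emph{Large values.} Let $k\le k_n$ and $\ell_k\ge LKr$. Put $r'=\ell_k/L$, so that $Kr\le r'\le2n/L$. Define $b'\le c$ by $v(b')=r'$, and note that $m(b')\le m(c)\le r'$. Apply Lemma \ref{lem_triple} at $b'$, with $\delta=1/2$ and $2r'$ in place of $r$, to obtain $a'$ and $c'$. Replace $c'$ by $\max\{c',c\}$, which does not increase $\rho_{a'b'c'}$. Then
\[
v(a')+m(c')\le(2K_0+3)r',\qquad\Lambda(b',c']\le4r',\qquad\Lambda(a',c']\ge(2K_0-1)r'.
\]
By the observation with $\delta'=1$, we have $U_k(c)\le5r'+3\cdot5r'<\ell_k$, except with probability $8e^{-\gamma\ell_k/L}$. So this range contributes at most $\sum_{\ell_k\ge LKr}8Q_ke^{-\gamma\ell_k/L}$ to $\E\hat V(c)$. This is at most $1/2$ for large $r$.

\emph{Intermediate values.} Apply the observation to $(a,b,c)$ itself, with $r'=r$ and $\delta'=\delta$. Outside an event of probability exponentially small in $r$, we have $U_k(c)\le\psi<\ell_k$ for all $k$ with $\psi+\delta r\le\ell_k<LKr$. Here $Q_k=O(r)$, so this range also contributes at most $1/2$ for large $r$.

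\emph{Remaining values.} If $\ell_k<\min\{\psi+\delta r,LKr\}$, then $Q_k\le\ell_k+O(\sqrt{r\log r})\le\psi+2\delta r$ for large $r$. Finally, $Q_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_up}]
Fix $\delta\in(0,1/32]$ and put $r=2R_*+r_0$, with $r_0$ large enough for Lemma \ref{lem_transfer}. We may assume $n\ge r_0/\eta$, since otherwise the loss is bounded by a constant. Then $r\le3\eta n$. We take $\eta$ so small, depending on $\delta$, that $\varepsilon\le\delta$ and the lemmas apply below.

Write $Y\preceq Y'$ if $\E(Y-Y'-c_0\delta r)_+\le C$, with $c_0$ absolute and $C$ independent of $n,f,\theta$. This relation is transitive and is preserved under sums and maxima. By \eqref{conc}, a count with $\E Z\le3r$ satisfies $\E(|Z-\E Z|-\delta r)_+\le3D/\delta$. Hence $Z\preceq\E Z\preceq Z$ for such counts.

Let $S_+=S\cap I_0$ and $R_+=\int_0^\infty\min\{\lambda_0,\lambda_1\}$. We shall prove that
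\begin{equation}\label{goal}
|\hat I_+\sd S_+|\preceq(1+\sqrt2)R_+ .
\end{equation}
Adding the same bound for $-X$ gives $|\hat I\sd S|\preceq(1+\sqrt2)R_*$. This is the theorem, after rescaling $\delta$.

\emph{Step 1: the oracle threshold.} Let $t_0=\sup\{t\ge0:\lambda_+(t)<\lambda_0(t)\}$, possibly infinite. On $(0,t_0)$ we have $\lambda_+<\lambda_0$ and $\lambda_-\le\varepsilon\lambda_0$, so $\lambda_1\le(1+\varepsilon)\min\{\lambda_0,\lambda_1\}$. On $(t_0,\infty)$ we have $\lambda_0\le\lambda_1$. Hence $v(t_0)+m(t_0)\le(1+\varepsilon)R_+$. Define $t_1\in(0,t_0)$ by $v(t_1)=v(t_0)+\delta r$. Then
\begin{equation}\label{t1}
v(t_1)\ge\delta r,\qquad v(t_1)+m(t_1)\le R_++2\delta r\le r .
\end{equation}

\emph{Step 2: the envelope beyond it.} Take $b=t_1$, and let $K,a,c$ be given by Lemma \ref{lem_triple}. Then $\Lambda(a,c]-\delta r\ge(K-2)r\ge Kr/2$, and
\[
\Lambda(b,c]\le v(b)-v(c)+(\sqrt2-1)m(b)+\delta r\le2r .
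\]
Apply Lemma \ref{lem_transfer} with $K+2$ in place of $K$, and bound $\psi$ by Lemma \ref{lem_triple}. Since $(1+\sqrt2)(\sqrt2-1)=1$,
\begin{equation}\label{Vc}
\hat V(c)\preceq(1+\sqrt2)(v(b)-v(c))+m(b).
\end{equation}

\emph{Step 3: the loss.} By \eqref{conc}, the event $G=\{|I_c|\le n/3<|I_0|\}$ fails with probability exponentially small in $n/D$. Its complement contributes a bounded amount to the risk. On $G$ we have $c\in\mathcal T\subseteq(0,\infty)$. Since $|I_t|=|S_+|+V(t)-M(t)$ for $t\ge0$, it follows that
\[
|S_+|+V(c)-M(c)-\hat V(c)\le\hat s_+\le|S_+|+\Delta .
\]
The set $\hat I_+$ is comparable under inclusion with every $I_t$, so there are three cases.

If $\hat I_+\subseteq I_c$, then
\[
|\hat I_+\sd S_+|=|S_+|-\hat s_++2|\hat I_+\setminus S_+|\le M(c)+V(c)+\hat V(c).
\]
By \eqref{Vc} and the bound on $m(c)$, the right side is $\preceq(1+\sqrt2)(v(b)+m(b))$.

If $I_c\subseteq\hat I_+\subseteq I_b$, then $|\hat I_+\sd S_+|\le V(b)+M(c)\preceq v(b)+\sqrt2\,m(b)$.

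If $I_b\subseteq\hat I_+$, then by Theorem \ref{th_env}
\[
|\hat I_+\sd S_+|=\hat s_+-|S_+|+2|S_+\setminus\hat I_+|\le\Delta+2M(b)\preceq2m(b).
\]
Taking the maximum of the three bounds and using \eqref{t1} proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_up}]
Let $Y=|\hat I\sd S|$, so that $|\hat I|\ge s-Y$. Part (i) is immediate. Part (iii) follows from Corollary \ref{cor_env} and Markov's inequality. For (ii), let $\delta<1/2$. Separating the cases $Y\le\delta s$ and $Y>\delta s$ gives
\[
\mathrm{FDP}+\mathrm{NDP}\le\frac{Y}{(1-\delta)s}+\frac{4(Y-\delta s/2)_+}{\delta s}.
\]
If $R_*\le\delta s/6$, the last term has mean at most $4C/(\delta s)$ by Theorem \ref{th_up}. Use (i) for the first term and rescale $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_free}]
Keep $\delta$, $r$, $t_1$ and $\preceq$ from the proof of Theorem \ref{th_up}, but allow $\eta$, $r_0$ and $C$ to depend on $\cF$. For a fixed $c>0$ with $v(c)\le r$, on the event $G$ the definition of $\tilde I_+$ gives
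\begin{equation}\label{hull}
|\tilde I_+\sd S_+|\le|S_+|-|I_c|+2\hat V(c)+2\Delta=M(c)-V(c)+2\hat V(c)+2\Delta .
\end{equation}
So it suffices to find $c$ with $v(c)+m(c)\le R_++4\delta r$ and $\hat V(c)\preceq v(c)$.

(a) The derivative of $J^{1+\kappa}$ at $p$ equals $-\frac{1+\kappa}\kappa(f^\kappa)'$ at $F^{-1}(1-p)$. Hence $J^{1+\kappa}$ is concave, and $H(Bp)\le B^{-\kappa/(1+\kappa)}H(p)$ for $1\le B<1/p$.

Let $p=r/n_0$, $v(a)=r$, $v(b)=\delta r$ and $c=2b-a$. Then $a\le t_1$, and $c-a\le2\log(1/\delta)/H(p)$ by Lemma \ref{lem_growth}. The same lemma, with $Bp\le1/4$ in place of $p$, gives
\[
m(c)\le(m(a)+\varepsilon Br)\exp\big\{4B^{-\kappa/(1+\kappa)}\log(1/\delta)\big\}\le m(a)+\delta r,
\]
if $B$ is large and then $\eta$ is small. By \eqref{t1}, $v(c)+m(c)\le R_++4\delta r$. Moreover $\Lambda(b,c]\le2\delta r$ and $\Lambda(a,c]\ge(1-\delta)r$. For $y>4x$ we have $\varphi(x,y,2)=x^2/(y/2-2x)$. So Lemma \ref{lem_transfer} applies with $\psi\le9\delta^2r/(1/2-7\delta)\le\delta r$, and $\hat V(c)\preceq0$.

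(b) Take $c=t_1$ and $u=v(c)\in[\delta r,r]$. Choose $B$ so large that $B_1=1+(B+2/\delta)/(1+\delta)<B$. Then choose $j\ge2$ with $B_1^{j+1}<(B^j-2)/4$. Let $v(b)=Bu$ and $v(a)=B^ju$. We have $c-b=\int_{u/n_0}^{Bu/n_0}dp/(pH(p))$, and similarly for $c-a$. By the uniform convergence theorem for slowly varying functions, $\rho_{abc}\le j+1$ when $\eta$ is small. Also
\[
\Lambda(b,c]+\delta r\le(B+2/\delta)u,\qquad\Lambda(a,c]-\delta r\ge(B^j-2)u .
\]
So the inequality defining $\psi$ fails at $(1+\delta)u$, and Lemma \ref{lem_transfer} gives $\hat V(c)\preceq v(c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_low}]
For $\tau\ge2$ define a density $f_\tau\in\cF_0$ and a probability $\nu$ on $\tau\mathbb Z$ by
\[
f_\tau(x)=\frac{\sinh\big((\tau-|x|)_+\big)}{2(\cosh\tau-1)},\qquad\nu(\{j\tau\})=\tanh(\tau/2)\,e^{-|j|\tau}.
\]
For $x=j\tau+y$ with $j\ge0$ and $0\le y\le\tau$,
\begin{equation}\label{conv}
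(f_\tau*\nu)(x)=e^{-j\tau}\,\frac{\sinh(\tau-y)+e^{-\tau}\sinh y}{2\sinh\tau}=\frac{e^{-x}}2 .
\end{equation}
So $f_\tau*\nu$ is the Laplace density $f_{\rm L}$.

Let $Z_i\sim\nu$ and $\zeta_i\sim f_\tau$ be independent. Put $p_\tau=\PP(Z_i\neq0)=2/(e^\tau+1)$. Consider the rule that declares $Z_i\neq0$ when $|Z_i+\zeta_i|>\tau-h$, where $h=\log\sqrt2$. For $j=0$, the two terms in \eqref{conv} correspond to $Z_i=0$ and $Z_i\ne0$. The error probability of the rule is therefore
\[
q_\tau=\frac{\cosh h-1+e^{-\tau}(\cosh(\tau-h)-1)}{\sinh\tau}.
\]
As $\tau\to\infty$, $q_\tau/p_\tau\to\cosh h-1+e^{-h}/2=\sqrt2-1$. Fix $\tau$ so large that $C_1q_\tau<p_\tau$ and $q_\tau<p_\tau<\eta^2/4$.

Let $k=\lfloor\eta n/2\rfloor$ and $n'=n-k$. Let $\theta^1_i=\tau(n+\frac12)$ for $i\le k$ and $\theta_i^1=0$ otherwise. Put $\theta^2=\theta^1+Z$, and let $S^1\subseteq S^2$ be the two active sets. The vector $X=\theta^1+Z+\zeta$ follows the model with parameters $(\theta^1,f_{\rm L})$. Given $Z$, it follows the model with parameters $(\theta^2,f_\tau)$.

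Thresholding at $\tau n/2$ shows that $R_*(\theta^1,f_{\rm L})\to0$. Bound $R_*(\theta^2,f_\tau)$ by the risk of the rule $|x|>\tau-h$. By the law of large numbers, there are events $G_n$, determined by $Z$ and with $\PP(G_n)\to1$, on which
\[
|S^2\setminus S^1|=n'p_\tau+o(n),\qquad R_*(\theta^2,f_\tau)\le n'q_\tau+o(n).
\]
For large $n$, both $\theta^1$ and, on $G_n$, $\theta^2$ meet the restrictions of the theorem.

Suppose that the first or the second inequality of the theorem holds. Applied to $(\theta^1,f_{\rm L})$, it gives $\E|\check I\setminus S^1|=o(n)$. Hence $\E[|S^2\setminus\check I|1_{G_n}]\ge n'p_\tau-o(n)$. Applied to $(\theta^2,f_\tau)$, it bounds the same expectation by $C_1n'q_\tau+o(n)$. This contradicts $C_1q_\tau<p_\tau$.

If the third inequality holds, the first model gives $\PP(\check s\le k)\ge2/3$, and the second gives $\PP(\check s>k)\ge2/3-o(1)$. This is again a contradiction.
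\end{proof}

\begin{proof}[Proof of Theorem \ref{th_phase}]
The case $\kappa=0$ follows from Theorems \ref{th_up} and \ref{th_low}. In the lower bounds below, suppose that \eqref{price} holds for the class in question, with $\eta<1$.

\emph{The case $\kappa>0$.} Theorem \ref{th_free} gives $\Pi(\cF_\kappa)\le1$. For the converse, let $f$ be uniform on $(-1,1)$ and let the $\theta_i$ be independent Bernoulli variables with mean $\eta/2$. The Bayes risk equals $\eta n/4$ and is attained by a fixed coordinatewise rule, so $\E R_*\le\eta n/4$. Averaging \eqref{price} gives $\eta n/4\le C_1\eta n/4+C_2+n\PP(s>\eta n)$. Letting $n\to\infty$, we get $C_1\ge1$.

\emph{The case $\kappa<0$.} Let $g\in\cF_\kappa$ be proportional to $(1+|x|)^{-\beta}$, where $\beta=\max\{3,-1/\kappa\}$. For large $T$ write $g=(1-p)g_0+pg_1$, where $g_0$ and $g_1$ are the conditional densities on $\{|x|<T\}$ and $\{|x|\ge T\}$. Then $g_0\in\cF_\kappa$. The first absolute moment of $g_0$ is bounded in $T$, and the function $g_1$ has total variation $O(1/T)$. Therefore
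\[
\|g_1*g_0-g_1\|_1=O(1/T).
\]
Let $n=\lceil\sqrt T/p\rceil$ and $T\to\infty$. Take noise density $g_0$, and draw the $\theta_i$ independently, equal to $0$ with probability $1-p$ and from $g_1$ otherwise. The law of $X$ is within total variation distance $O(np/T)\to0$ of its law under $(0,g)$. The rule $|x|\ge T$ shows that $\E R_*(\theta,g_0)=O(np/T)\to0$.

Since $R_*(0,g)=0$, \eqref{price} forces $|\check I_n|$ to be bounded in probability under both laws. But $s/\sqrt T\to1$ and $s/n\to0$ in probability. So the loss tends to infinity in probability, while \eqref{price} bounds its expectation on $\{s\le\eta n\}$ by $C_2+o(1)$. This is a contradiction.

\emph{Without symmetry.} Let the $X_i$ be independent standard exponential variables, and fix $\tau$ with $e^{-\tau}<\eta$. Then $\theta_i=\tau\lfloor X_i/\tau\rfloor$ is independent of $\xi_i=X_i-\theta_i$, and $\xi_i$ has a log-concave density on $(0,\tau)$. We have $R_*=0$ both for this representation and for the one with zero signal and exponential noise. The two active sets differ in $ne^{-\tau}(1+o_P(1))$ places. No selector is within bounded distance of both, so \eqref{price} fails.
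\end{proof}

\end{document}
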